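# Worst-case Lebesgue constants of polynomial least squares and Jackson-type operators on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well linear methods can approximate and learn a function by polynomials on an arbitrary compact set $X\subset\mathbb R^D$. Every such set carries a sampling distribution for which least squares of degree $d$ has Lebesgue constant $O(\log d)$ if $D=1$ and $O(d^{(D-1)/2})$ if $D\ge2$. For $D\ge2$ this order is optimal on the worst sets, even among linear operators that reproduce degree $d$ and may use any fixed multiple of that degree. More generally, if degree $N\ge d$ is allowed, the optimal worst-case norm is $\max\{1,d^{(D+1)/2}/N\}$ up to a power of $\log N$. Thus de la Vallée Poussin operators can fail to exist in the plane. For $D\ge2$ the results also determine the worst-case order by which linear polynomial estimators with a chosen design amplify the uniform approximation error.

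*Keywords:* Learning theory; Least squares; Lebesgue constant; Jackson operator; Projection constant

## 1. Introduction

The error of a polynomial regression estimator consists of a sample error and an approximation error. On $[-1,1]$, Zhang, Cao and Xu [20] estimate the second by the Jackson operator, a linear map of bounded norm into the polynomials. In learning theory, however, the input space is usually an arbitrary compact set. This paper asks what can replace the Jackson operator there, and how well least squares itself can do this job.

Let $X\subset\mathbb R^D$ be compact and nonempty, with uniform norm $\|\cdot\|_X$. Let $\mathcal H_d$ be the space of real polynomials of total degree at most $d$, and put

$$h(d)=\binom{d+D}{D},\qquad E_d(f)=\min_{p\in\mathcal H_d}\|f-p\|_X .$$

We identify polynomials with their restrictions to $X$ when convenient. Positive constants $c,C$ depend only on $D$.

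**Definition 1.** For a compactly supported probability measure $\mu$, let $K_\mu$ be the reproducing kernel of $\mathcal H_d$ in $L_2(\mu)$. The least squares operator and its Lebesgue function are

$$\Pi_\mu f(x)=\int K_\mu(x,y)f(y)\,\mu(dy),\qquad L_\mu(x)=\int|K_\mu(x,y)|\,\mu(dy).$$

**Definition 2.** For $N\ge d$, let $\Lambda(X;d,N)$ be the infimum of the uniform operator norms of linear maps $T:C(X)\to\mathcal H_N$ with $Tp=p$ on $X$ for all $p\in\mathcal H_d$. Let $\Lambda_D(d,N)$ be its supremum over compact $X\subset\mathbb R^D$.

Such an operator satisfies

$$\|f-Tf\|_X\le(1+\|T\|)E_d(f).\tag{1}$$

If its norm is bounded, it therefore gives Jackson estimates of all orders at once. On an interval, de la Vallée Poussin means achieve this with $N=2d$.

For projections ($N=d$), the optimal order is $\log d$ on an interval, and $d^{(D-1)/2}$ on the $D$-dimensional sphere and ball for $D\ge2$ [5,18]. For a general set, the theorems of Kadec and Snobar [8] and of Kiefer and Wolfowitz [9] give $\sqrt{h(d)}\asymp d^{D/2}$. To my knowledge no smaller order was known for general $X$, even when $D=1$. Related recent work concerns sampling projections and norming sets [4,10].

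The same constants govern uniform errors in regression [2]. For arbitrary feature spaces, amplification of the approximation error by the square root of the dimension is a known obstacle [11]. Maran and Szepesvári [12] propose to reduce it by fitting in a larger feature space, which here means taking $N>d$.

For $d\ge1$ set

$$B_d=3\log_2(4d)\quad(D=1),\qquad B_d=17\binom{d+D-1}{D-1}^{1/2}\quad(D\ge2).$$

**Theorem 1.** *Let $D,d\ge1$.*

(i) *Every compactly supported probability measure $\mu$ on $\mathbb R^D$ satisfies $\int L_\mu^2\,d\mu\le B_d^2$.*

(ii) *Every compact $X\subset\mathbb R^D$ contains a set $Z$ of at most $C(d\log 2d)^D$ points, carrying a probability measure $\mu$ with*

$$\|\Pi_\mu\|_{C(X)\to C(X)}\le4B_d .$$

*Moreover, $K_\mu(z,z)\le2h(d)$ on $Z$, and $\|p\|_X\le2\|p\|_Z$ for $p\in\mathcal H_d$.*

The next theorem shows how much a larger degree can help.

**Theorem 2.** *Let $D\ge2$ and $3\le d\le N$. Then*

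$$c\max\Big\{1,\frac{d^{(D+1)/2}}N\Big\}\le\Lambda_D(d,N)\le C\min\Big\{d^{(D-1)/2},\ 1+\frac{d^{(D+1)/2}\log^{13}N}{N}\Big\}.$$

*For each $d$, one star-shaped compact set satisfies the lower bound for all $N\ge d$. There is also a single compact set, a convergent sequence with its limit, that satisfies it for infinitely many $d$ and all $N\ge d$.*

In particular, $\Lambda_D(d,Ld)\asymp d^{(D-1)/2}$ for each fixed integer $L\ge1$. The smallest degree that gives bounded norms on all compact sets is $N=d^{(D+1)/2+o(1)}$.

Now suppose that we observe $y_i=m(x_i)+\varepsilon_i$, where $m\in C(X)$ and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The inputs are chosen in advance, possibly at random, independently of $m$ and of the noise. An estimator is *linear of degree $N$* if it has the form $\sum_i y_i\varphi_i$, where the $\varphi_i\in\mathcal H_N$ depend only on the inputs.

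**Corollary 1.** (i) *For every compact $X$ and $d,n\ge1$, there is a weighted least squares estimator $\hat f\in\mathcal H_d$, using at most $n+|Z|$ observations, such that with confidence $1-\delta$,*

$$\|\hat f-m\|_X\le(1+4B_d)E_d(m)+4\sigma\sqrt{\frac{h(d)\log(2|Z|/\delta)}{n}} .$$

(ii) *Let $D\ge2$ and $3\le d\le N$, and let $X$ be the star-shaped set of Theorem 2. Suppose that a linear estimator of degree $N$, with any sample size, satisfies $\mathbf E\|\hat f-m\|_X\le A\,E_d(m)+A'$ for all $m\in C(X)$. Then $A+1\ge c\,d^{(D+1)/2}/N$.*

Section 2 proves Theorem 1. Section 3 derives the corollary, Section 4 proves Theorem 2, and Section 5 concludes.

## 2. Approximation by the least squares operator

We use the following normalization.

**Lemma 1** (Forster [7]). *Let $v_1,\dots,v_s\in\mathbb R^k$, $s\ge k$, and suppose that any $k$ of them are linearly independent. There is an invertible matrix $A$ such that the vectors $u_i=Av_i/|Av_i|$ satisfy $\sum_iu_iu_i^{\mathsf T}=(s/k)I$.*

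The proof below follows the dyadic pattern of estimates for multiple Fourier sums [19]. Translations are not available here. Instead, Lemma 1 supplies a notion of nearness at each degree, and a rank estimate shows that the kernel concentrates on near pairs.

**Proposition 1.** *Let $x_1,\dots,x_s\in\mathbb R^D$ and $w_1,\dots,w_s>0$. Let $P$ be the orthogonal projection of $\mathbb R^s$ onto $\{(\sqrt{w_i}\,p(x_i))_i:p\in\mathcal H_d\}$. For every unit vector $t$ with nonnegative entries,*

$$\sum_{i,j}t_it_j|P_{ij}|\le B_d.\tag{2}$$

**Proof.** *Step 1: reduction.* Let $v_e(x)\in\mathbb R^{h(e)}$ list the monomials of degree at most $e$. Put $G=\sum_iw_iv_d(x_i)v_d(x_i)^{\mathsf T}$, and let $G^+$ be its pseudoinverse. Then

$$P_{ij}=\sqrt{w_iw_j}\;v_d(x_i)^{\mathsf T}G^+v_d(x_j).$$

We may assume that $G$ is invertible. Otherwise, add finitely many points of weight $\eta$ so that the new matrix $G+\eta G'$ is invertible, and extend $t$ by zero. The original vectors $v_d(x_i)$ lie in the range of $G$. Diagonalizing the forms $G$ and $G'$ simultaneously shows that the original entries $P_{ij}$ are recovered as $\eta\to0$.

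By continuity we may next assume $t_i^2=k_i/k$, with positive integers $k_i$ and $k=\sum k_i$ arbitrarily large. Replace $x_i$ by $k_i$ copies of weight $w_i/k_i$. The new entries are $P_{ij}/\sqrt{k_ik_j}$, so the left side of (2) is unchanged if the new vector $t$ is constant. Finally, $P$ depends continuously on the points while $G$ is invertible.

Put $J=\lceil\log_2d\rceil$. It thus suffices to treat $t_i=s^{-1/2}$, with $s\ge h(2^J)$ and generic points. Generic means that for each $e\le2^J$, any $h(e)$ of the vectors $v_e(x_i)$ are independent.

*Step 2: one scale.* Fix $e\le2^J$. Apply Lemma 1 to the $v_e(x_i)$, and put $c_{ij}=\langle u_i,u_j\rangle$. Then $\sum c_{ij}^2=s^2/h(e)$. Hence the set $A_e=\{(i,j):c_{ij}^2>1/2\}$ satisfies

$$|A_e|\le 2s^2/h(e).\tag{3}$$

The symmetric matrix $(P_{ij}c_{ij})$ has trace $h(d)$. Each of its columns has the form

$$\Big(\frac{\sqrt{w_i}}{|Av_e(x_i)|}\,q(x_i)\Big)_i,\qquad q\in\mathcal H_{d+e},$$

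so its rank is at most $h(d+e)$. The Cauchy–Schwarz inequality for its eigenvalues gives

$$\sum_{i,j}P_{ij}^2c_{ij}^2\ge h(d)^2/h(d+e).$$

We also have $\sum P_{ij}^2=h(d)$ and

$$\frac{h(d)}{h(d+e)}=\prod_{a=1}^e\Big(1-\frac D{d+D+a}\Big)\ge1-\frac{eD}{d+D}.$$

Write $b=\binom{d+D-1}{D-1}=h(d)D/(d+D)$. It follows that

$$\sum_{(i,j)\notin A_e}P_{ij}^2\le2\sum_{i,j}P_{ij}^2(1-c_{ij}^2)\le2eb.\tag{4}$$

*Step 3: summation.* Every pair lies outside $A_1$, or in $A_{2^a}\setminus A_{2^{a+1}}$ for some $0\le a<J$, or in $A_{2^J}$. Apply the Cauchy–Schwarz inequality on each of these sets. By (3) and (4),

$$\frac1s\sum_{i,j}|P_{ij}|\le\sqrt{2b}+\sum_{a<J}\sqrt{\frac{8b\,2^a}{h(2^a)}}+\sqrt{\frac{2h(d)}{h(2^J)}}\le\sqrt{8b}\Big(1+\sum_{a<J}\sqrt{\frac{2^a}{h(2^a)}}\Big).$$

If $D=1$, then $b=1$ and each summand is below $1$, which gives $\sqrt8(1+J)\le B_d$. If $D\ge2$, then $h(e)\ge e^2/2$ and the last sum is below $5$, which gives $6\sqrt{8b}\le B_d$. □

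**Proof of Theorem 1.** (i) First let $\mu=\sum w_i\delta_{x_i}$. The matrix $(|P_{ij}|)$ is symmetric with nonnegative entries, so (2) bounds its spectral norm by $B_d$. It maps the unit vector $(\sqrt{w_i})$ to $(\sqrt{w_i}L_\mu(x_i))$, which proves the claim.

For general $\mu$, take finitely supported measures on $\operatorname{supp}\mu$ converging weakly to $\mu$. In an $L_2(\mu)$-orthonormal basis of the restrictions of $\mathcal H_d$ to $\operatorname{supp}\mu$, their Gram matrices tend to the identity. The kernels therefore converge uniformly, and the inequality passes to the limit.

(ii) We obtain $Z$ as in [3]. Choose $k\le C\log2d$ with $h(kd)\le2^k$. Let $Z\subset X$ maximize the absolute interpolation determinant for the restrictions of $\mathcal H_{kd}$ to $X$. Then $|Z|\le h(kd)$, and the Lagrange functions are bounded by $1$. Interpolating $p^k$ gives $\|p\|_X\le2\|p\|_Z$ for $p\in\mathcal H_d$.

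By the Kiefer–Wolfowitz theorem [9], there is a probability measure $\mu_0$ on $Z$ with $\|p\|_Z^2\le h(d)\int p^2d\mu_0$ for $p\in\mathcal H_d$. For a probability vector $v$ on $Z$, put $\mu_v=(v+\mu_0)/2$. Then $K_{\mu_v}(z,z)\le2h(d)$, and $L_{\mu_v}(z)$ is continuous in $v$. Set

$$\bar L(v)=\sum_zv_zL_{\mu_v}(z),\qquad g_z(v)=\big(L_{\mu_v}(z)-\bar L(v)\big)_+ .$$

By Brouwer's theorem, the map $v\mapsto(v+g(v))/(1+\sum_zg_z(v))$ has a fixed point $v$. Some $z$ with $v_z>0$ has $g_z(v)=0$, so the fixed point equation forces $g(v)=0$. For $\mu=\mu_v$, part (i) gives

$$\max_ZL_\mu\le\bar L(v)\le2\int L_\mu\,d\mu\le2B_d .$$

Hence $\|\Pi_\mu f\|_X\le2\|\Pi_\mu f\|_Z\le4B_d\|f\|_X$. □

## 3. Applying to noisy data

Take $Z$ and $\mu$ from Theorem 1. At each $z\in\operatorname{supp}\mu$, make $\lceil n\mu(z)\rceil$ observations and let $\bar y_z$ be their mean. Define

$$\hat f=\arg\min_{p\in\mathcal H_d}\sum_z\mu(z)\,(p(z)-\bar y_z)^2 .$$

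**Proof of Corollary 1.** (i) On $X$ we have $\hat f=\Pi_\mu m+\Pi_\mu\bar\varepsilon$. The error of the first term is bounded by (1). For $x\in Z$, the variable $\Pi_\mu\bar\varepsilon(x)$ is centered Gaussian, with variance at most

$$\frac{\sigma^2}n\sum_z\mu(z)K_\mu(x,z)^2=\frac{\sigma^2}nK_\mu(x,x)\le\frac{2\sigma^2h(d)}n .$$

A union bound over $Z$ and the inequality $\|p\|_X\le2\|p\|_Z$ give the assertion.

(ii) Put $Tm=\mathbf E\sum_im(x_i)\varphi_i$. The assumed bound, applied to $m$ and to $0$, shows that this expectation exists and that $\|Tm-m\|_X\le A\,E_d(m)+2A'$. Replace $m$ by $tm$ and let $t\to\infty$ to remove the last term. Thus $T$ reproduces $\mathcal H_d$ and $\|T\|\le A+1$. Now apply Theorem 2. □

Linearity is essential in (ii). Without noise, the best uniform fit on $Z$ has error at most $5E_d(m)$ on $X$.

## 4. Proof of Theorem 2

### 4.1. The lower bound

Let $V_e\subset C(S^D)$ be the space of homogeneous polynomials of degree $e$ on the unit sphere of $\mathbb R^{D+1}$. The following estimate is classical (see [5]).

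**Lemma 2.** *For $D\ge2$ and $e\ge1$, every projection of $C(S^D)$ onto $V_e$ has norm at least $c\,e^{(D-1)/2}$.*

**Proof.** The space $V_e$ is the sum of the spherical harmonics of degrees $e,e-2,\dots$. Averaging a projection over the orthogonal group does not increase its norm, and yields the orthogonal projection [14]. With $\alpha=(D-1)/2$, its zonal kernel is the Gegenbauer polynomial

$$\sum_{k=e,e-2,\dots}\frac{k+\alpha}\alpha C_k^{(\alpha)}=C_e^{(\alpha+1)} .$$

Its norm is a positive constant times $\int_0^\pi|C_e^{(\alpha+1)}(\cos\theta)|\sin^{D-1}\theta\,d\theta$. Darboux's formula [15, Theorem 8.21.8] gives, uniformly on $[\pi/4,3\pi/4]$,

$$C_e^{(\alpha+1)}(\cos\theta)=c_\alpha e^{\alpha}(\sin\theta)^{-\alpha-1}\Big[\cos\Big((e+\alpha+1)\theta-\frac{(\alpha+1)\pi}2\Big)+O(1/e)\Big]$$

with $c_\alpha>0$. The estimate follows. □

We now build a set on which $V_e$ is complemented even in polynomial spaces of much higher degree. The set is a thin neighbourhood of a hypersurface, and $V_e$ is recovered from normal derivatives. The idea resembles degeneration to a normal cone in algebraic geometry.

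Put $\iota(x)=(1,x)/\sqrt{1+|x|^2}\in S^D$.

**Proposition 2.** *Let $D\ge2$, $3\le d\le N_0$ and $e=\lfloor d/3\rfloor$. There are a star-shaped compact set $X^*$, a finite subset $X'\ni0$, a continuous function $\kappa$ on $\mathbb R^D$, and a linear map $U:\mathcal H_{N_0}\to V_e$ such that:*

(a) *$\kappa(0)=0$ and $|\kappa|\le1$ on $X^*$;*

(b) *the map $Wg=\kappa\cdot(g\circ\iota)$ sends $V_e$ into $\mathcal H_d$, and $UWg=g$ for $g\in V_e$;*

(c) *$\|Uq\|_{S^D}\le60(N/d)\|q\|_{X'}$ whenever $q\in\mathcal H_N$ and $d\le N\le N_0$.*

**Proof.** Define

$$\omega(x)=(1+|x|^2)^{e/2},\qquad F(x)=\operatorname{Im}(x_1+ix_2)^{2e},$$

and let $Y=\{F=0\}$ and $Y_R=Y\cap\{|x|\le R\}$. Homogenization, $a=\omega\cdot(g\circ\iota)$, identifies $V_e$ isometrically with $\mathcal H_e$ under the norm $\|a\|_\omega=\sup_{\mathbb R^D}|a|/\omega$.

Along a rotation in the $(x_1,x_2)$-plane, $\omega$ is constant and $a\in\mathcal H_e$ is a trigonometric polynomial of degree at most $e$. Every angle is within $\pi/(4e)$ of an angle belonging to $Y$. Bernstein's inequality therefore gives

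$$\|a\|_\omega\le(1-\pi/4)^{-1}\sup_Y|a|/\omega\le5\sup_Y|a|/\omega.\tag{5}$$

For each $k\le N_0$, choose a complement to the multiples of $F$ in the homogeneous polynomials of degree $k$. Let $\mathcal R$ be the sum of these complements, so that $\mathcal H_e\subset\mathcal R$. The form $F$ is a product of $2e$ pairwise nonproportional real linear forms. A polynomial vanishing on $Y_R$ is thus divisible by $F$, and $\|\cdot\|_{Y_R}$ is a norm on $\mathcal R$.

*Choice of $R$.* Write $r_{\le e}$ for the part of $r$ of degree at most $e$. We claim that for large $R$,

$$\|r_{\le e}\|_\omega\le6\max_{Y_R}|r|/\omega\qquad(r\in\mathcal R).\tag{6}$$

If not, take counterexamples with $R\to\infty$ and $\max_{Y_R}|r|/\omega=1$. They are bounded on $Y_1$, so a subsequence converges to some $r\in\mathcal R$. This limit satisfies $|r|\le\omega$ on $Y$ and $\|r_{\le e}\|_\omega\ge6$. Since $Y$ is a cone, each homogeneous part of $r$ of degree above $e$ vanishes on $Y$, and hence is zero. This contradicts (5). Fix $R$ satisfying (6).

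*Choice of the thickness.* Consider the finite-dimensional space of functions

$$\Phi(x,t)=\sum_{j=0}^{N_0}\big(t/\omega(x)\big)^jr_j(x),\qquad r_j\in\mathcal R .$$

The maximum of $|\Phi|$ on $Y_R\times[-1,1]$ is a norm on this space, denoted by $\|\Phi\|$. Its unit ball is equicontinuous on $\{|x|\le R\}\times[-1,1]$. So there is $\eta>0$ such that, on this set, $|\Phi(x,t)-\Phi(x',t)|\le\|\Phi\|/2$ whenever $|x-x'|\le2\eta$.

Cover $Y_R$ by finitely many open balls of radius $\eta$ centered on $Y_R$, and intersect them with $\{|x|\le R\}$. On each of these convex sets, $F\omega$ takes both signs. Hence for some $\delta>0$ it takes every value in $[-\delta,\delta]$ on each of them. Put

$$\kappa=F\omega/\delta,\qquad X^*=\{x:|x|\le R,\ |\kappa(x)|\le1\}.$$

This set is star-shaped, because $|\kappa|$ is nondecreasing along rays. Property (a) holds, and our choices give

$$\|\Phi\|\le2\max_{x\in X^*}|\Phi(x,\kappa(x))|.\tag{7}$$

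Choose a finite $X'\subset X^*$ containing $0$ with $\|q\|_{X^*}\le2\|q\|_{X'}$ for all $q\in\mathcal H_{N_0}$.

*Definition of $U$.* Repeated division by $F$ expresses each $q\in\mathcal H_N$, $N\le N_0$, uniquely as

$$q=\sum_{j\le N/(2e)}(F/\delta)^jr_j,\qquad r_j\in\mathcal R .$$

Put $Uq=(r_1)_{\le e}$. The map $W$ sends $a\in\mathcal H_e$ to $Fa/\delta\in\mathcal H_{3e}$, which proves (b).

The function $\Phi$ formed from these $r_j$ satisfies $\Phi(x,\kappa(x))=q(x)$, and has degree at most $N/(2e)$ in $t$. Bernstein's inequality at $t=0$, together with (6) and (7), gives

$$\|Uq\|_\omega\le6\max_{Y_R}\frac{|r_1|}\omega\le\frac{3N}e\|\Phi\|\le\frac{12N}e\|q\|_{X'} .$$

Since $e\ge d/5$, this proves (c). □

**Proof of the lower bounds in Theorem 2.** Take $N_0=d^D$ and $X=X^*$. Let $N\le N_0$, and let $T$ be as in Definition 2. By (c), $Uq$ depends only on the restriction of $q$ to $X$. Therefore $UTW$ is a projection of $C(S^D)$ onto $V_e$, of norm at most $60(N/d)\|T\|$. Lemma 2 yields

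$$\|T\|\ge c\,d^{(D+1)/2}/N .$$

We always have $\|T\|\ge1$, which also covers $N>N_0$.

To obtain a single set, we construct finite sets $X_k\ni0$ inductively. Let $\varphi$ be a polynomial with $\varphi(0)=1$ that vanishes at all nonzero points of the earlier sets. Choose $d'\ge\max\{3,k,\deg\varphi\}$ and put $d_k=2d'$. Apply Proposition 2 with degree $d'$ and $N_0=d_k^D$. For small $\eta>0$, set

$$X_k=\eta X',\qquad W_kg(x)=\varphi(x)(Wg)(x/\eta),\qquad U_kq=U\big(q(\eta\,\cdot)\big).$$

Then $W_k(V_e)\subset\mathcal H_{d_k}$, and $A_k=U_kW_k|_{V_e}$ tends to the identity as $\eta\to0$. Take $\eta$ so small that:

- $\|A_k^{-1}\|\le2$ and $|\varphi|\le2$ on $X_k$;
- $X_k$ lies in $\{|x|\le1/k\}$ and in all neighbourhoods prescribed at earlier stages.

Then prescribe a neighbourhood of $0$ on which $|\varphi(x)\kappa(x/\eta)|\le2$.

The union $X=\bigcup_kX_k$ is compact, with $0$ as its only accumulation point. We have $\|W_kg\|_X\le2\|g\|_{S^D}$ for every $k$. If $T:C(X)\to\mathcal H_N$ reproduces $\mathcal H_{d_k}$ and $N\le d_k^D$, then $A_k^{-1}U_kTW_k$ is a projection onto $V_e$ of norm at most $240(N/d')\|T\|$. We conclude as before. □

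### 4.2. The upper bound

Theorem 1 gives $\Lambda_D(d,N)\le Cd^{(D-1)/2}$. For large $N$ we combine $\Pi_\mu$ with a bounded operator that reproduces $\mathcal H_d$ approximately.

In the spirit of Dubiner [6], we use the pseudometric

$$\rho(x,y)=\max\{p(x)-p(y):p\in\mathcal H_d,\ \|p\|_X\le1\}\le2 .$$

Let $p_{y,z}$ attain $\rho(y,z)$, and put $u_{y,z}=p_{y,z}-p_{y,z}(z)$. If $y$ runs through a $w$-net for $\rho$, then

$$\rho(x,z)-2w\le\max_yu_{y,z}(x)\le\rho(x,z).\tag{8}$$

For $w\le1$ there is a $w$-net of at most $(Cd/w)^C$ points. To see this, take an Auerbach basis $(p_i)$ of $\mathcal H_d$ on $X$. Thus $\|p_i\|_X=1$, and polynomials of norm at most $1$ have coefficients in $[-1,1]$. Two points are within distance $w$ if they give the same signs to all the polynomials $p_i-jw/h(d)$, for integers $|j|\le h(d)/w+1$. Finally, $k$ polynomials of degree at most $d$ have at most $(Ckd)^D$ sign patterns [13].

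Fix $0<\epsilon\le1/2$. We can therefore choose an integer $\ell$, with $300\le\ell\le C\log(d/\epsilon)$ and $2^{-\ell}\le\epsilon$, such that $w$-nets of at most $2^\ell$ points exist for all $w\ge\epsilon/\ell^4$. All nets below have this size.

The next lemma adapts random isolation [17], as used in probabilistic polynomials for the OR function [1,16].

**Lemma 3.** *Let $u_1,\dots,u_k$ be $1$-Lipschitz for $\rho$, where $k\le2^\ell$. Let $w\ge\epsilon/\ell^4$ and $\tau\in\mathbb R$. There are $M\le C\ell^2$ index sets $S_a$ and levels $\tau_a\ge\tau$ with the following property. Suppose that $b_{i,a}$ equals $0$ where $u_i\le\tau_a$, and equals $1$ where $u_i\ge\tau_a+w$. Put $s_a=\sum_{i\in S_a}b_{i,a}$. Then*

$$\prod_{a=1}^M(1-s_a)=\begin{cases}1&\text{where }\max_iu_i\le\tau,\\0&\text{where }\max_iu_i\ge\tau+4\ell w.\end{cases}$$

**Proof.** The first case is automatic. Let $x$ fall in the second case, and let $x'$ be a point of a fixed $w$-net within distance $w$ of $x$. The numbers $k_j=\#\{i:u_i(x')\ge\tau+3jw\}$ satisfy $2^\ell\ge k_0\ge\dots\ge k_\ell\ge1$. Hence $k_j\le4k_{j+1}$ for at least half of the indices $j<\ell$.

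Choose $j\in\{0,\dots,\ell-1\}$ and $\nu\in\{0,\dots,\ell\}$ uniformly and independently. Put $\tau_a=\tau+(3j+1)w$, and include each index in $S_a$ independently with probability $2^{-\nu-1}$.

Suppose that $k_j\le4k_{j+1}$ and $2^{\nu-1}<k_j\le2^\nu$. With probability at least

$$k_{j+1}2^{-\nu-1}(1-k_j2^{-\nu-1})\ge1/32,$$

the set $S_a$ contains exactly one index counted by $k_j$, and this index is also counted by $k_{j+1}$. This event depends only on $x'$, and it implies $s_a(x)=1$.

One trial thus succeeds with probability at least $1/(64(\ell+1))$. By a union bound, some choice of $C\ell^2$ trials contains a success for every relevant net point. □

**Proposition 3.** *There is a linear operator $Q$ from $C(X)$ into polynomials of degree at most $C(d/\epsilon)\log^{13}(d/\epsilon)$, with $\|Q\|\le2$ and $\|Qp-p\|_X\le9\epsilon\|p\|_X$ for all $p\in\mathcal H_d$.*

**Proof.** Put

$$\lambda=\frac\ell\epsilon,\qquad r=\frac1{10\lambda},\qquad w_2=\frac r{5\ell},\qquad w_1=\frac{w_2}{6\ell}=\frac{\epsilon}{300\ell^3}.$$

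*Step 1: an analytic partition of unity.* Let $y,z,z'$ run through an $\epsilon$-net, and define

$$G_z=\sum_y\exp(\lambda u_{y,z}),\qquad\varphi_z=G_z^{-1}\Big/\sum_{z'}G_{z'}^{-1}.$$

By (8), $\lambda\rho(x,z)-2\ell\le\log G_z(x)\le\lambda\rho(x,z)+\ell$. Hence $\varphi_z(x)\le\exp(4\ell-\lambda\rho(x,z))$. The terms with $\rho(x,z)>6\epsilon$ have total weight at most $2^{-\ell}$, so

$$\sum_z\varphi_z(x)\rho(x,z)\le8\epsilon.\tag{9}$$

Fix $\xi\in X$. In the formula for $\varphi_z(x)$, replace each $u(x)$ by $u(\xi)+\zeta(u(x)-u(\xi))$, where $\zeta\in\mathbb C$. If $|\zeta|\rho(x,\xi)\le1/(5\lambda)$, each exponential differs from its value at $\zeta=0$ by a relative error below $1/4$. The reciprocals $G_z^{-1}$ and their sum then have relative errors below $1/3$. So the resulting function of $\zeta$ is holomorphic and bounded by $2$.

Its $j$th Taylor coefficient is a polynomial in $x$ of degree at most $jd$, bounded by $2(5\lambda\rho(x,\xi))^j$. The sum $P_{z,\xi}$ of the coefficients with $j\le J$ therefore satisfies

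$$|P_{z,\xi}(x)-\varphi_z(x)|\le2^{1-J}\ \text{ if }\rho(x,\xi)\le r,\qquad\|P_{z,\xi}\|_X\le4(10\lambda)^J\le2^{2+2\ell J}.\tag{10}$$

*Step 2: a signed partition of unity at scale $r$.* By Jackson's theorem, for every $\tau$ there is a polynomial of degree at most $C/w_1$ that maps $[-2,2]$ into $[0,1]$, is at most $1/4$ there to the left of $\tau$, and is at least $3/4$ there to the right of $\tau+w_1$. Compose it with the polynomial giving the probability that a majority of $O(H)$ Bernoulli trials succeed. This reduces both errors to $2^{-H}$.

Substituting $u_{y,z}$ gives a polynomial of degree at most $CdH/w_1$. Call a *switch* the function obtained by resetting its values to $0$ where $u_{y,z}\le\tau$, and to $1$ where $u_{y,z}\ge\tau+w_1$. A switch and its polynomial take values in $[0,1]$ on $X$, and differ by at most $2^{-H}$.

Apply Lemma 3 with $w=w_1$ to the functions $u_{y,\xi}$, with $y$ in a $w_1$-net, using switches as the $b_{i,a}$. By (8), for every $t$ the resulting product $g_{\xi,t}$ equals $1$ where $\rho(\cdot,\xi)\le t$, and equals $0$ where $\rho(\cdot,\xi)\ge t+w_2$.

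Apply Lemma 3 again, with $w=w_2$ and $\tau=-r$, to the functions $-\rho(\cdot,\xi)$, with $\xi$ in a $w_2$-net. This time use $b_{\xi,a}=g_{\xi,-\tau_a-w_2}$. The maximum of the functions $-\rho(\cdot,\xi)$ is everywhere at least $-w_2\ge\tau+4\ell w_2$, so the product vanishes on $X$. By telescoping, the functions

$$\psi_\xi=\sum_{a:\,\xi\in S_a}b_{\xi,a}\prod_{a'<a}(1-s_{a'})$$

sum to $1$. Moreover, $\psi_\xi(x)=0$ if $\rho(x,\xi)\ge r$.

As a polynomial in the switches, each $g_{\xi,t}$ has degree at most $C\ell^2$, and its absolute coefficients sum to at most $2^{C\ell^3}$. For $\psi_\xi$ these bounds are $C\ell^4$ and $2^{C\ell^5}$. Replacing each switch by its polynomial gives polynomials $\tilde\psi_\xi$ of degree at most $C\ell^4dH/w_1$. On $X$,

$$\sum_\xi|\psi_\xi|\le2^{C\ell^5},\qquad\sum_\xi|\tilde\psi_\xi-\psi_\xi|\le2^{C\ell^5-H},\tag{11}$$

with constants independent of $J$ and $H$.

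*Step 3: gluing.* Put $\tilde\varphi_z=\sum_\xi\tilde\psi_\xi P_{z,\xi}$. By (10) and (11),

$$\|\tilde\varphi_z-\varphi_z\|_X\le2^{C\ell^5}\big(2^{1-J}+2^{2+2\ell J-H}\big).$$

Choose first $J=O(\ell^5)$ and then $H=O(\ell^6)$ to make this at most $4^{-\ell}$. Then $\sum_z|\tilde\varphi_z-\varphi_z|\le\epsilon$, and

$$\deg\tilde\varphi_z\le C\ell^4dH/w_1+Jd\le C\ell^{13}d/\epsilon .$$

By (9), the operator $Qf=\sum_zf(z)\tilde\varphi_z$ has the required properties. □

**Proof of the upper bound in Theorem 2.** Put $\epsilon=C_1d\log^{13}N/N$, with $C_1$ large. If $\epsilon>1/2$, the assertion follows from Theorem 1. Otherwise the operator $Q$ of Proposition 3 has degree at most $N$. With $\mu$ from Theorem 1, set

$$T=Q+(I-Q)\Pi_\mu .$$

This operator maps into $\mathcal H_N$ and reproduces $\mathcal H_d$. Its norm is at most $2+36\epsilon B_d$, as required. □

## 5. Conclusions

On every compact input space, polynomial least squares with a suitable design has a Lebesgue constant of smaller order than the square root of $h(d)$. For $D\ge2$, no linear method of comparable degree has a better worst-case order, and a bounded norm requires degree $d^{(D+1)/2+o(1)}$ in the worst case.

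The power $13$ of the logarithm has not been optimized, and no lower bound is claimed for $D=1$ with $N>d$. The design in Theorem 1(ii) comes from a fixed point argument, and its efficient computation is not addressed.

## References

[1] R. Beigel, N. Reingold, D. Spielman, The perceptron strikes back, in: Proc. 6th Structure in Complexity Theory Conference, 1991, 286–291.

[2] A. Belloni, V. Chernozhukov, D. Chetverikov, K. Kato, Some new asymptotic theory for least squares series: pointwise and uniform results, J. Econometrics 186 (2015) 345–366.

[3] T. Bloom, L. Bos, J.-P. Calvi, N. Levenberg, Polynomial interpolation and approximation in $\mathbb C^d$, Ann. Polon. Math. 106 (2012) 53–81.

[4] F. Dai, A. Prymak, Optimal polynomial meshes exist on any multivariate convex domain, arXiv:2205.14111.

[5] I.K. Daugavet, Some applications of the Marcinkiewicz–Berman identity, Vestnik Leningrad Univ. Math. 1 (1974) 321–327.

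[6] M. Dubiner, The theory of multi-dimensional polynomial approximation, J. Anal. Math. 67 (1995) 39–116.

[7] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci. 65 (2002) 612–625.

[8] M.I. Kadec, M.G. Snobar, Certain functionals on the Minkowski compactum, Mat. Zametki 10 (1971) 453–457.

[9] J. Kiefer, J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math. 12 (1960) 363–366.

[10] D. Krieg, M. Ullrich, Approximation of functions: optimal sampling and complexity, arXiv:2602.02066.

[11] T. Lattimore, C. Szepesvári, G. Weisz, Learning with good feature representations in bandits and in RL with a generative model, in: Proc. ICML, 2020.

[12] D. Maran, C. Szepesvári, Beyond least squares: uniform approximation and the hidden cost of misspecification, in: Proc. NeurIPS, 2025.

[13] R. Pollack, M.-F. Roy, On the number of cells defined by a set of polynomials, C. R. Acad. Sci. Paris 316 (1993) 573–577.

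[14] W. Rudin, Projections on invariant subspaces, Proc. Amer. Math. Soc. 13 (1962) 429–432.

[15] G. Szegő, Orthogonal Polynomials, fourth ed., American Mathematical Society, 1975.

[16] J. Tarui, Probabilistic polynomials, $AC^0$ functions and the polynomial-time hierarchy, Theoret. Comput. Sci. 113 (1993) 167–183.

[17] L.G. Valiant, V.V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci. 47 (1986) 85–93.

[18] Y. Xu, Representation of reproducing kernels and the Lebesgue constants on the ball, J. Approx. Theory 112 (2001) 295–310.

[19] V.A. Yudin, Behavior of Lebesgue constants, Mat. Zametki 17 (1975) 401–405.

[20] Y. Zhang, F. Cao, Z. Xu, Estimation of learning rate of least square algorithm via Jackson operator, Neurocomputing 74 (2011) 516–521.
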